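# THE NUMBER OF ATTRACTING SOLUTIONS OF A MULTIPLIER METHOD FOR STRONGLY MONOTONE AFFINE VARIATIONAL INEQUALITIES WITH ONE QUADRATIC CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract** On a non-convex set, the multiplier method of Itoh, Fukushima and Ibaraki may reach different solutions from different starting points. This paper determines how many solutions can be attracting, in the sense of linearized stability, for the method with a fixed step length and the first order multiplier update. The mapping is affine and strongly monotone, and the set is given by one regular quadratic inequality whose Hessian has $\nu$ negative eigenvalues. For symmetric mappings the number is at most two. For asymmetric mappings, its maximum over all mappings and all parameters of the method, including the scaling matrix, is exactly $\nu$ if the set has Euler characteristic zero, and exactly $\nu+1$ otherwise. As an application, an affine vector field projected onto the unit sphere of $R^n$ has at most $2\lceil n/2\rceil$ hyperbolic sinks, and this bound is attained.

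## 1. Introduction

Itoh, Fukushima and Ibaraki [6] proposed a multiplier method for variational inequalities in which the mapping may be asymmetric and the constraint set non-convex. Their non-convex test problem, Problem 2 of [6], consists of a strongly monotone affine mapping and the constraint $-x_1-x_2^2\le0$, and the method finds one of two solutions according to its starting point. The mapping in that example happens to be symmetric. It is natural to ask how many solutions can attract the method when asymmetry and non-convexity are present together.

In the symmetric case the question concerns local minimizers, and there are few of them. Martínez [8] proved that a quadratic function on a ball or a sphere has at most one local-nonglobal minimizer. For a general quadratic constraint with jointly definite Hessians, Wang, Song and Xia [10] bounded the number of such minimizers by the dimension, and Ai, Zhang and Yuan [1] reduced the bound to two. These proofs diagonalize the problem and study the secular equation of Forsythe and Golub [3]. Without symmetry, reductions to an equation in the multiplier have been used to compute solutions on convex sets [2,11], and expected numbers of equilibria of random vector fields on spheres have been calculated [4,5]. We know of no earlier determination of the largest number of stable solutions in the asymmetric case.

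In this paper, the mapping is affine and strongly monotone, and there is one regular quadratic constraint whose Hessian has $\nu$ negative eigenvalues. The method uses a fixed step length and the first order multiplier update. We first show that the second order condition, on which the convergence theorem of [6] rests, holds at no more than two solutions. For symmetric mappings, no other solution can be attracting.

Next, we prove that there are at most $2\nu+1$ nondegenerate solutions, however large the dimension and the asymmetry. At most $\nu+1$ of them are attracting, and at most $\nu$ if the set has Euler characteristic zero. Diagonalization is replaced by the observation that the secular function has an imaginary part of fixed sign on the upper imaginary axis.

We then show that the bound on attracting solutions is attained for every such constraint, with a suitable scaling matrix. No scaling is needed for the $n$-dimensional version of the set in Problem 2 of [6], where the maximum is $n$, or for the exterior of a ball, where it is $2\lceil n/2\rceil$. Finally, we apply the results to flows on the sphere and give examples.

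We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. A real matrix $M$, symmetric or not, is called positive definite if $\langle y,My\rangle>0$ for all $y\ne0$. The space of real polynomials of degree at most $j$ is denoted by $\Pi_j$.

## 2. Modified Variational Inequalities with a Quadratic Constraint

Let

$$F(x)=Mx+q,\qquad g(x)=\tfrac12\langle x,Ax\rangle+\langle b,x\rangle+c,\qquad S=\{x\in R^n\mid g(x)\le0\},$$

where $A$ is symmetric with $\nu$ negative eigenvalues. Unless stated otherwise, $M$ is positive definite, that is, $F$ is strongly monotone. We assume that $g$ is *regular*: it takes both signs, and $\nabla g(x)\ne0$ whenever $g(x)=0$.

The modified variational inequality of [6] asks for $x\in S$ such that $\langle F(x),y\rangle\ge0$ for all $y$ in the tangent cone of $S$ at $x$. By regularity, this is equivalent to

$$F(x)+u\nabla g(x)=0,\qquad g(x)\le0,\quad u\ge0,\quad ug(x)=0, \tag{2.1}$$

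and $x$ determines $u$.

Consider a strictly complementary solution, that is, one with $g(x)<0$ or $u>0$. If $g(x)<0$, put $Z=I$. Otherwise let the columns of $Z$ be an orthonormal basis of $\nabla g(x)^\perp$. The reduced Jacobian is

$$N=Z^T(M+uA)Z. \tag{2.2}$$

We call the solution *nondegenerate* if $\det N\neq0$, *positive* if $\det N>0$, and *stable* if all eigenvalues of $N$ have positive real parts. It satisfies the *second order condition*, which is (2.7) of [6], if $N$ is positive definite. Each of these four properties implies the preceding one. An empty matrix has all four, and so does the matrix $N=M$ of an interior solution.

We study Algorithm 2 of [6] with the first order update, a fixed step length, and a scaling matrix as in the experiments there.

**Algorithm**

Step 0. Choose $\alpha>0$, $\sigma>0$, a symmetric positive definite matrix $G$, and a starting pair $(x^0,u^0)$. Set $k:=0$.

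Step 1. Set $x^{k+1}:=x^k-\alpha G\{F(x^k)+\max(0,u^k+\sigma g(x^k))\nabla g(x^k)\}$.

Step 2. Set $u^{k+1}:=\max(0,u^k+\sigma g(x^{k+1}))$. Increase $k$ by one and go to Step 1. □

The iteration map is smooth near a strictly complementary solution. We call such a solution *attracting* if the Jacobian of this map has spectral radius less than one there. The iterates then converge to it linearly from all nearby starting pairs.

**Lemma 1.** (a) Every attracting solution is positive.

(b) If $M$ is symmetric, every attracting solution satisfies the second order condition.

(c) Given finitely many stable solutions, there are $\alpha$ and $\sigma$ for which all of them are attracting with $G=I$.

**Proof:** At an interior solution, (a) and (b) are trivial. The Jacobian there for $G=I$ is $(I-\alpha M)\oplus0$, whose spectral radius is less than one for small $\alpha$.

At a boundary solution, put $a=\nabla g(x)$ and $L=M+uA$. The linearized iteration is

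$$\delta x^+=\delta x-\alpha G\{(L+\sigma aa^T)\delta x+a\,\delta u\},\qquad \delta u^+=\delta u+\sigma\langle a,\delta x^+\rangle,$$

with characteristic polynomial

$$\Delta(\lambda)=\det\begin{pmatrix}(\lambda-1)I+\alpha G(L+\sigma aa^T)&\alpha Ga\\-\lambda\sigma a^T&\lambda-1\end{pmatrix}.$$

Using the basis $(Z,a/\|a\|)$, we find

$$\det\begin{pmatrix}L&a\\-a^T&0\end{pmatrix}=\|a\|^2\det N. \tag{2.3}$$

Hence $\Delta(1)=\sigma\det(\alpha G)\|a\|^2\det N$. At an attracting solution, the monic polynomial $\Delta$ has no root in $[1,\infty)$, so $\Delta(1)>0$. This proves (a).

For $\lambda>1$ we have $\Delta(\lambda)=(\lambda-1)\det(\alpha G)\det W(\lambda)$, where

$$W(\lambda)=(\lambda-1)(\alpha G)^{-1}+L+\sigma\frac{2\lambda-1}{\lambda-1}aa^T.$$

Suppose that $M$ is symmetric and $N$ has a negative eigenvalue. Then the symmetric matrix $W(\lambda)$ has a negative eigenvalue for $\lambda$ close to 1 and is positive definite for large $\lambda$. Thus $\Delta$ has a root greater than 1. Together with (a), this proves (b).

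For (c), put $\sigma=\theta/\alpha$, with $\theta>0$ so small that $t=\theta\|a\|^2<1$ at each given boundary solution. In the coordinates $Z^T\delta x$, $\langle a,\delta x\rangle/\|a\|$ and $\alpha\|a\|\delta u$, the Jacobian is $J_0+\alpha J_1$, where

$$J_0=I_{n-1}\oplus\begin{pmatrix}1-t&-1\\t(1-t)&1-t\end{pmatrix}$$

and the leading block of $J_1$ is $-N$. The two by two block has eigenvalues of modulus $\sqrt{1-t}$. By the first order perturbation formula for a semisimple eigenvalue [7, Chapter II], the eigenvalues near 1 are $1-\alpha\lambda_j+o(\alpha)$, where $\lambda_j$ are those of $N$. Therefore all eigenvalues lie inside the unit circle for small $\alpha$. □

## 3. Bound under the Second Order Condition

The following theorem is an asymmetric counterpart of the bounds in [1,8].

**Theorem 1.** At most two solutions of (2.1) satisfy the second order condition. In particular, if $M$ is symmetric, at most two solutions are attracting.

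**Proof:** Suppose that $(x^i,u_i)$, $i=1,2,3$, are three such solutions. Introduce a slack variable by putting

$$\tilde g(x,s)=g(x)+\tfrac12s^2,\quad \tilde F=(F,0),\quad \tilde M=M\oplus0,\quad\tilde A=A\oplus1,\quad z^i=\bigl(x^i,\sqrt{-2g(x^i)}\bigr).$$

Then $\tilde g(z^i)=0$ and $\tilde F(z^i)+u_i\nabla\tilde g(z^i)=0$. For interior and boundary solutions alike, the form $Q_i(y)=\langle y,(\tilde M+u_i\tilde A)y\rangle$ is positive definite on $\nabla\tilde g(z^i)^\perp$.

Let $D_{ij}=\langle z^i-z^j,\tilde A(z^i-z^j)\rangle$. Since $\tilde g$ vanishes at both points, $\langle\nabla\tilde g(z^i),z^i-z^j\rangle=D_{ij}/2$. Consequently

$$\langle x^i-x^j,M(x^i-x^j)\rangle=-\tfrac12(u_i+u_j)D_{ij}.$$

Thus $D_{ij}<0$ for $i\ne j$, and for all indices

$$Q_l(z^i-z^j)=\tfrac12(2u_l-u_i-u_j)D_{ij}. \tag{3.1}$$

The three points are not collinear, since otherwise $\tilde g$ would vanish on their line and $D_{ij}=0$. Hence, for $\{i,j,l\}=\{1,2,3\}$, the vector $y^i=D_{il}(z^j-z^i)-D_{ij}(z^l-z^i)$ is nonzero. It is orthogonal to $\nabla\tilde g(z^i)$, and polarization of (3.1) gives

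$$0<\frac{2Q_i(y^i)}{D_{ij}D_{il}}=(D_{ij}-D_{il})(u_j-u_l)+D_{jl}(2u_i-u_j-u_l).$$

The right-hand sides for $i=1,2,3$ sum to zero, a contradiction. The last assertion follows from Lemma 1(b). □

## 4. Bound for Asymmetric Problems

Define

$$d(u)=\det(M+uA),\qquad x(u)=-(M+uA)^{-1}(q+ub),\qquad\psi(u)=g(x(u)).$$

We regard these as rational functions of a complex variable, extending $g$ as a polynomial. Note that $d^2\psi$ is a polynomial.

We call $g$ *exceptional* if $\nu$ is even and $g$ has a stationary point at which it is positive. We shall see in Section 5 that this happens exactly when $S$ has Euler characteristic zero.

The first part of the next lemma is a form of the inertia theorem [9].

**Lemma 2.** The polynomial $d$ has no root on the imaginary axis and exactly $\nu$ roots, counted with multiplicity, in the open right half-plane. As $|u|\to\infty$, we have $\psi(u)=O(|u|)$. If $g$ is exceptional, then $d(u)>0$ and $\psi(u)>0$ for all large real $u$.

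**Proof:** Choose orthonormal coordinates in which $A=A_1\oplus0$ with $A_1$ nonsingular, and partition $M$, $b$ and $x$ accordingly. Then $d$ has degree $\operatorname{rank}A$ and leading coefficient $\det A_1\det M_{22}\ne0$. It has no imaginary root, because $\operatorname{Re}z^*(M+i\omega A)z>0$ for real $\omega$ and complex $z\neq0$. Both facts remain true along the homotopy $(1-t)M+tI$. For $M=I$, the roots are $-1/\lambda$, where $\lambda$ runs over the nonzero eigenvalues of $A$. This proves the first assertion.

Eliminating the second block of $x(u)$ gives $(uA_1+O(1))x_{(1)}(u)=O(|u|)$. Hence $x_{(1)}(u)=O(1)$ and $x_{(2)}(u)=-uM_{22}^{-1}b_{(2)}+O(1)$, so $\psi(u)=O(|u|)$.

If $g$ is exceptional, then $b_{(2)}=0$ and $x(u)$ is bounded at infinity. Thus $\nabla g(x(u))=-F(x(u))/u\to0$, and $\psi(u)$ tends to the positive stationary value of $g$. Finally, $d(0)>0$, and the number of positive real roots of $d$ has the parity of $\nu$. So $d(u)>0$ for large $u$. □

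We call $q$ *generic* if

(i) $g(x(0))\ne0$ and $\nabla g(x(0))\ne0$, and

(ii) $q+ub$ is outside the range of $M+uA$ at every positive root $u$ of $d$.

For fixed $M$ and $g$, the generic vectors are dense. Put $\iota=1$ if $\psi(0)<0$, and $\iota=0$ otherwise. Thus $\iota$ is the number of interior solutions.

**Lemma 3.** If $q$ is generic, then $\psi$ has at most $2\nu+1-\iota$ zeros, counted with multiplicity, in the open right half-plane.

**Proof:** Let $\omega>0$ and write $x(i\omega)=y+iz$ with $y,z$ real. The equation defining $x(i\omega)$ becomes

$$My+q-\omega Az=0,\qquad Mz+\omega(Ay+b)=0.$$

If $z=0$, then $y=x(0)$ and $\nabla g(y)=0$, contrary to (i). Hence

$$\operatorname{Im}\psi(i\omega)=\langle Ay+b,z\rangle=-\frac{\langle z,Mz\rangle}{\omega}<0. \tag{4.1}$$

Therefore $\psi$ has neither zeros nor poles on the imaginary axis. For $\omega\ge0$, the value $\psi(i\omega)$ has a continuous argument $\theta(\omega)\in[-\pi,0]$, with $\theta(0)=-\pi\iota$.

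By Lemma 2, $\psi(u)\sim Cu^j$ at infinity with $C\ne0$ and $j\le1$. Let $n_z$ and $n_p$ be the numbers of zeros and poles in the right half-plane. Apply the argument principle to the right half-disc of large radius $\rho$. Since $\psi(\bar u)=\overline{\psi(u)}$, we obtain

$$2\pi(n_z-n_p)=2\{\theta(0)-\theta(\rho)\}+j\pi+o(1)\le2\pi(1-\iota)+\pi+o(1).$$

As $n_z-n_p$ is an integer, $n_z\le n_p+1-\iota$. Lemma 2 gives $n_p\le2\nu$. □

**Theorem 2.** Problem (2.1) has at most $2\nu+1$ nondegenerate solutions. At most $\nu+1$ solutions are positive, and at most $\nu$ if $g$ is exceptional. The latter bounds therefore hold for stable solutions, and for attracting solutions under every choice of $\alpha$, $\sigma$ and $G$.

**Proof:** By (2.3) and the implicit function theorem, any finite set of nondegenerate solutions persists under a small change of $q$, with the signs of $\det N$ unchanged. So we may suppose that $q$ is generic.

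As real $u$ approaches a positive root of $d$, condition (ii) forces $\|x(u)\|\to\infty$. For $x=x(u)$ we have

$$u\langle x,Ax\rangle=-\langle x,Mx\rangle-\langle q+ub,x\rangle,$$

and hence

$$\psi(u)\to-\infty\quad\text{at every positive root of }d. \tag{4.2}$$

By (i), (ii) and (4.2), the boundary solutions correspond exactly to the positive zeros of $\psi$. Lemma 3 now gives the first assertion.

At such a zero, $\psi'(u)=-\langle a,(M+uA)^{-1}a\rangle$ with $a=\nabla g(x(u))$. Thus (2.3) yields

$$\|a\|^2\det N=-d(u)\psi'(u). \tag{4.3}$$

Let $U=\{u\ge0\mid d(u)\ne0,\ \psi(u)>0\}$. If $U=[0,\infty)$, there is no solution, so suppose otherwise. By (4.2), $d$ has constant nonzero sign on the closure of each component of $U$, and all nonzero finite endpoints of components are zeros of $\psi$. Conversely, every simple positive zero of $\psi$ is such an endpoint.

Among the components which do not contain 0, let $m$ be bounded and $m'\in\{0,1\}$ be unbounded. Besides their endpoints, there is only one further candidate for a positive solution. It is the interior solution if $\iota=1$, and the right endpoint of the component containing 0 if $\iota=0$. An endpoint shared by two components is a multiple zero. Hence Lemma 3 gives

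$$1+2m+m'\le2\nu+1,\qquad\text{so that}\qquad m+m'\le\nu.$$

We have $\psi'\ge0$ at a left endpoint and $\psi'\le0$ at a right endpoint. By (4.3), each of the $m$ bounded components contributes at most one positive solution. The total is therefore at most $1+m+m'\le\nu+1$.

If $g$ is exceptional, Lemma 2 shows that $m'=1$ and that $d>0$ on the unbounded component. By (4.3), its endpoint does not give a positive solution. The total is then at most $1+m\le\nu$. □

## 5. Construction of Extremal Problems

We first treat the two constraints

$$g_1(x)=-x_1-x_2^2-\cdots-x_n^2,\qquad g_2(x)=1-\|x\|^2.$$

The idea is to prescribe the curve $x(u)$ and recover the mapping from it, as in the realization theory of linear systems. We make the curve touch the boundary to order $2n-1$, and then split this contact into simple crossings. For the moment, let $n\ge2$, and let $M$ and the sign of the multiplier be unrestricted.

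Let $g$ be $g_1$ or $g_2$. A pair $(p,e)$, with $p=(p_1,\dots,p_n)$, is called *admissible* if $p_1,\dots,p_n,e$ is a basis of $\Pi_n$ and the components of $Ap+be$ lie in $\Pi_{n-1}$. The latter condition means $e,p_2,\dots,p_n\in\Pi_{n-1}$ for $g_1$, and $p_1,\dots,p_n\in\Pi_{n-1}$ for $g_2$. The admissible pairs form an open subset of a vector space. Each determines unique $M$ and $q$, depending continuously on it, through the identity

$$Mp(u)+qe(u)+u\{Ap(u)+be(u)\}=0. \tag{5.1}$$

Define the symmetric polynomial

$$B(u,v)=\tfrac12\langle p(u),Ap(v)\rangle+\tfrac12\langle b,\,p(u)e(v)+p(v)e(u)\rangle+c\,e(u)e(v),$$

and put $P(u)=B(u,u)=e(u)^2g(p(u)/e(u))$.

**Lemma 4.** Let $(p,e)$ be admissible, and let $u$ be a real root of $P$ with $e(u)\ne0$. Then $x=p(u)/e(u)$ satisfies $g(x)=0$ and $F(x)+u\nabla g(x)=0$. The matrix $E=-Z^TAZ$ is positive definite, and $B(u,\cdot)$ has degree $n$. If its roots are $u,v_1,\dots,v_{n-1}$, then the eigenvalues of $E^{-1}N$ are $v_1-u,\dots,v_{n-1}-u$.

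**Proof:** The first assertion follows from (5.1). For $g_2$ we have $E=2I$. For $g_1$, the matrix $E$ is positive definite because no tangent space contains the first coordinate vector. In both cases, the coefficient of $v^n$ in $B(u,v)$ is a nonzero multiple of $e(u)$.

Put $a=\nabla g(x)$ and $w(v)=\{p(v)-e(v)x\}/(v-u)$. The components of $w$ form a basis of $\Pi_{n-1}$. From (5.1) and $g(x)=0$, we obtain

$$(M+vA)w(v)=-e(v)a,\qquad\beta(v):=\langle a,w(v)\rangle=\frac{2B(u,v)}{e(u)(v-u)}.$$

Write $w=Zy+\beta a/\|a\|^2$ with $y=Z^Tw$. Multiplying the first identity by $Z^T$ gives

$$E^{-1}Ny(v)\equiv(v-u)y(v)\pmod{\beta(v)}.$$

The components of $y$ form a basis of the polynomials modulo $\beta$. Thus $E^{-1}N$ represents multiplication by $v-u$ on that space, and its eigenvalues are as stated. □

**Lemma 5.** Suppose that an admissible pair satisfies $e(0)\neq0$, that $E=2I$ at $p(0)/e(0)$, and that

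$$P(u)=-u^{2n-1}r(u),\qquad B(0,v)=\kappa v^2h(v),$$

where $\kappa$, $r(0)$ and $h(0)$ are positive and all roots of $h$ have positive real parts. Then, for small $\delta>0$, there are admissible pairs, tending to the given pair as $\delta\to0$, for which

$$P_\delta(u)=-r(u)\prod_{j=1}^{2n-1}(u-j\delta).$$

At each of the $n$ roots $j\delta$ with $j$ odd, all eigenvalues of $N$ have positive real parts.

**Proof:** We have $P=-p_1e-\sum_{i\ge2}p_i^2$ for $g_1$, and $P=e^2-\sum p_i^2$ for $g_2$. The range of the derivative of $(p,e)\mapsto P$ contains the product of each of $p_1,\dots,p_n,e$ with $\Pi_{n-1}$, and hence contains $\Pi_{2n-1}$. For $g_2$ it also contains $e^2$, which has degree $2n$. So this map is a submersion into $\Pi_{2n-1}$ or $\Pi_{2n}$, respectively, and the required pairs exist.

Let $u=j\delta$ with $j$ odd, so that $P_\delta'(u)<0$. By continuity of roots,

$$B_\delta(u,v)=(v-u)(v-v_1)\tilde h(v),$$

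where $v_1$ is real, $v_1\to0$ and $\tilde h\to\kappa h$. The symmetry of $B_\delta$ gives $P_\delta'(u)=2(u-v_1)\tilde h(u)$. Hence $v_1>u$. By Lemma 4, all eigenvalues of $E^{-1}N$ have positive real parts, so $\det N>0$.

By the same lemma at $\delta=0$, the eigenvalues of $N$ tend to 0 and to twice the roots of $h$. Thus $n-2$ of them have positive real parts and a positive product, and the remaining one is real. It is positive because $\det N>0$. □

We shall use the fact that a polynomial of degree exactly $2j$ which is positive on $R$ is the sum of the squares of a basis of $\Pi_j$. Indeed, subtracting a small positive multiple of $1+u^2+\cdots+u^{2j}$ leaves a sum of squares. The polynomial therefore has a positive definite Gram matrix, which we may factor.

**Theorem 3.** For $g_1$ with $n\ge2$, there is a strongly monotone affine mapping with $n$ stable solutions. For $g_2$ with $n\ge1$, there is one with $2\lceil n/2\rceil$ stable solutions, and its coefficients $(M,q)$ may be taken arbitrarily close to $(I,0)$. In each case these solutions are simultaneously attracting for $G=I$ and suitable $\alpha,\sigma$.

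**Proof:** Replacing $F$ by $F-\tau\nabla g$ adds $\tau$ to every boundary multiplier and leaves the corresponding points and matrices $N$ unchanged. For large $\tau$, the finitely many multipliers under consideration become positive. The new matrix $M-\tau A$ becomes positive definite for $g_2$, and also for $g_1$ provided $M_{11}>0$. We make this replacement at the end of each construction below. Put $f(u)=1+(u-2)^2$.

*Case 1: $g=g_1$.* Let $h=f^{(n-2)/2}$ for even $n$, and $h=(1-u)f^{(n-3)/2}$ for odd $n$. Let $h_0$ be the remainder of $u^{2n-3}$ on division by $h$. For odd $n$, the only real root of $h$ is 1, and $h_0(1)=1$. In either case, $\Sigma=h_0+Ch^2$ is therefore positive on $R$ for large $C$, and it has degree $2n-4$. Write $\Sigma=s_2^2+\cdots+s_n^2$ with a basis $s_i$ of $\Pi_{n-2}$, and set

$$p_1=-u^2h,\qquad p_i=us_i\quad(i\ge2),\qquad e=\frac{\Sigma-u^{2n-3}}{h}.$$

Then $e$ is a polynomial of degree $n-1$ with $e(0)>0$. The polynomials $p_2,\dots,p_n$ have the same span as $u,\dots,u^{n-1}$, and $p_1$ has degree $n$. So the pair is admissible. Moreover,

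$$P(u)=u^2(he-\Sigma)=-u^{2n-1},\qquad B(0,v)=\tfrac12e(0)v^2h(v),$$

and $E=2I$ at $p(0)/e(0)=0$. Lemma 5 supplies the $n$ required points.

Comparing coefficients of $u^n$ in the first component of (5.1) shows that $M_{11}$ is the ratio of the leading coefficients of $e$ and $p_1$. Their product is 1. Hence $M_{11}>0$, and this remains true for small $\delta$.

*Case 2: $g=g_2$, with $n\ge3$ odd.* For $0<t<1$, put

$$h=(t-u)f^{(n-3)/2},\qquad\ell=(1-u)f^{(n-1)/2},\qquad\varepsilon=(1-t)f(1)^{n-2},$$

$$\Sigma=\frac{(t-u)f^{n-2}+\varepsilon u^{2n-3}}{1-u}.$$

The numerator vanishes at $u=1$, so $\Sigma\in\Pi_{2n-4}$. As $t\to1$, its coefficients tend to those of $f^{n-2}$. Fix $t$ so close to 1 that $\Sigma$ has degree $2n-4$ and is positive on $R$. Write $\Sigma=s_2^2+\cdots+s_n^2$ as before, and define

$$B(u,v)=\tfrac12\{u^2h(u)\ell(v)+\ell(u)v^2h(v)\}-uv(1-u)(1-v)\sum_{i=2}^ns_i(u)s_i(v).$$

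Then

$$B(u,u)=-\varepsilon u^{2n-1}(1-u),\qquad B(0,v)=\tfrac12\ell(0)v^2h(v),\qquad B(1,v)=\tfrac12h(1)\ell(v).$$

Evaluation at 0 and 1 shows that $u^2h$, $\ell$ and the polynomials $u(1-u)s_i$ form a basis of $\Pi_n$. Hence the coefficient matrix of $B$ has one positive and $n$ negative eigenvalues. Its diagonal entry for $u^nv^n$ is $\varepsilon>0$, so the Schur complement of that entry is negative definite. Completing the square gives

$$B(u,v)=e(u)e(v)-\sum_{i=1}^np_i(u)p_i(v),$$

where $e$ has degree $n$ and the $p_i$ form a basis of $\Pi_{n-1}$. This is an admissible pair for $g_2$. At a real root of $P$ we have $e\ne0$, since otherwise all members of a basis of $\Pi_n$ would vanish there.

Lemma 5 supplies $n$ points with multipliers near 0. At the further root $u=1$, Lemma 4 shows that the eigenvalues of $N$ are $2(1\pm i)$. Their real parts remain positive for small $\delta$, so we have $n+1$ points in all.

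*Case 3: $g=g_2$, with $n=1$ or $n$ even.* For $n=1$, take $F(x)=x$, whose solutions are $\pm1$. For even $n$, take the mapping in dimension $n-1$, which has $n$ stable solutions, and append the component $Cx_n$. This replaces each $N$ by $N\oplus(C-2u)$, so stability is preserved for large $C$.

For $g_2$, we may finally pass to $(F-\tau\nabla g)/(2\tau)=x+F(x)/(2\tau)$. This preserves the stable boundary solutions, and its coefficients tend to $(I,0)$ as $\tau\to\infty$. The last assertion is Lemma 1(c). □

Now let $g$ be any regular quadratic function. After an invertible affine change of variables and multiplication by a positive constant, it has one of the forms

$$\|y\|^2-\|z\|^2-t,\qquad\|y\|^2-\|z\|^2-1,\qquad\|y\|^2-\|z\|^2+1. \tag{5.2}$$

Here $z\in R^\nu$, $t$ is a scalar variable, and there may be further variables $w$ which do not appear. Regularity requires $\dim y\ge1$ in the second form and $\nu\ge1$ in the third.

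In the first two forms $S$ is contractible. In the third it has the homotopy type of a sphere of dimension $\nu-1$. Thus $g$ is exceptional exactly when $S$ has Euler characteristic zero.

**Theorem 4.** Fix a regular quadratic function $g$. The maximum number of attracting solutions, taken over all strongly monotone affine mappings and all $\alpha$, $\sigma$ and $G$ allowed in Step 0, is $\nu$ if $S$ has Euler characteristic zero, and $\nu+1$ otherwise. The maximum over all such $g$ on $R^n$ is $2\lceil n/2\rceil$.

**Proof:** The upper bound is Theorem 2. For attainment, we may change coordinates. Under $x=T\tilde x+\bar x$ and $\tilde F=T^TF$, strong monotonicity is preserved, and the unscaled algorithm in $\tilde x$ is the algorithm in $x$ with $G=TT^T$. Replacing $(g,u,\sigma)$ by $(\gamma g,u/\gamma,\sigma/\gamma^2)$ with $\gamma>0$ does not change the iteration either. By Lemma 1(c), it suffices to find the stated number of stable solutions for one constraint having the same form (5.2) as $g$.

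If $\nu=0$, take $F(x)=x-\bar x$ with $g(\bar x)<0$. Otherwise, for the first form, use Theorem 3 with $g_1$ on $R^{\nu+1}$. For the second, use the same mapping with $g_1+\eta x_1^2$. For small $\eta>0$, the $\nu+1$ stable solutions persist by the implicit function theorem, and completing the square in $x_1$ gives the second form with $\dim y=1$. For the third, use $g_2$ on $R^\nu$.

In each case, append the missing variables $y'$ and $w$, add $\|y'\|^2$ to the constraint, and extend the mapping by the components $(y',w)$. The solutions extend by zeros, and each $N$ becomes $N\oplus(1+2u)I\oplus I$. Hence they remain stable.

Finally, $\nu\le n-1$ gives at most $n$ attracting solutions. The case $\nu=n$ occurs only in the third form and gives $2\lceil n/2\rceil$. □

## 6. Application and Examples

The next result describes what becomes of the bound of Martínez [8] when symmetry is dropped.

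**Theorem 5.** Let $n\ge2$, and let $M$ and $q$ be arbitrary. On the unit sphere of $R^n$, the flow

$$\dot x=-(I-xx^T)(Mx+q)$$

has at most $2\lceil n/2\rceil$ hyperbolic sinks. This bound is attained for every $n$.

**Proof:** The equilibria are the points of the sphere at which $F+u\nabla g_2=0$ for some real $u$, and the linearization there is $-N$. Adding $2\tau x$ to $F$ does not change the flow. For large $\tau$, it makes $F$ strongly monotone and all multipliers $u=\langle x,F(x)\rangle/2$ positive. The hyperbolic sinks are then exactly the stable boundary solutions. Theorem 2 gives the bound, and the boundary solutions constructed in Theorem 3 attain it. □

**Problem 1.** Take the test problem of [6], in which $F(x)=(3x_1+x_2+12,\ x_1+5x_2+2)$ and $g=g_1$. On the boundary $x=(-t^2,t)$, we have

$$\langle F(x),dx/dt\rangle=(t-2)(6t^2+9t-1).$$

All three roots have positive multipliers. The outer roots give the two solutions computed in [6], and both satisfy the second order condition. The middle root $t=(\sqrt{105}-9)/12$ gives a third solution, not listed there, with $N<0$. Since $\nu=1$, both bounds of Theorem 2 are attained.

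**Problem 2.** Let $g=g_1$ on $R^3$, and take the strongly monotone mapping

$$F(x)=(3x_1+3x_2+23,\ \ -20x_1+40x_2-20,\ \ 40x_3).$$

Table 1 lists three solutions. They are stable, since each $N$ is a two by two matrix with positive trace and determinant. Only the first satisfies the second order condition. By Lemma 1(c), all three are attracting for suitable parameters, which no symmetric mapping permits in any dimension.

Table 1. Stable solutions of Problem 2

| $x$ | $u$ | $\operatorname{tr}N$ | $\det N$ |
|---|---|---|---|
| $(-4,-2,0)$ | 5 | 520/17 | 300/17 |
| $(-1,0,1)$ | 20 | 12/5 | 48 |
| $(-1,0,-1)$ | 20 | 12/5 | 48 |

## 7. Conclusion

For strongly monotone affine mappings and one regular quadratic constraint, we have determined the largest number of attracting solutions of the fixed step multiplier method with the first order update. Symmetric mappings allow at most two. Asymmetric mappings allow $\nu+1$, or $\nu$ when the set has Euler characteristic zero, and outside a ball an arbitrarily small asymmetry suffices to reach the maximum. The second order condition accounts for at most two of these solutions.

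The bounds on nondegenerate and stable solutions do not depend on any algorithm. We have not treated degenerate solutions, several constraints, or the line search version of the method, whose iteration map need not be differentiable at a solution.
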